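# The Masking Design: Estimating Effects of Randomized Policies Below the Conflict Graph Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network experiments compare two randomized policies, such as treating 70% or 30% of a population. Consider arbitrary neighborhood interference on a known network $G$ with $n$ units and maximum degree $d$. The Conflict Graph Design estimates such effects with variance $O(\lambda(G^2)/n)$, which can be of order $d^2/n$, because it never uses two units with a common neighbor. We show that this restriction is unnecessary when both policies leave each neighbor untreated with conditional probability bounded away from zero. The Masking Design lets sampled neighborhoods overlap while giving each one exactly the distribution of its policy. With bounded second moments, its unbiased estimator has variance $O(\min\{\lambda(G^2),d^2/\log d\}/n)$ on every network. The variance is $O(d^{3/2}/n)$ whenever non-adjacent units have boundedly many common neighbors.

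For two fixed, distinct Bernoulli policies with probabilities below one, we prove matching lower bounds over all designs and estimators. The minimax risk is of order $d^{3/2}/n$ on the line graph of every regular graph. For $n\ge d^2$, its worst case over networks of maximum degree at most $d$ is of order $d^2/(n\log d)$. On a square array with interference along rows and columns, every pair of units is in conflict, yet the minimax risk is of order $n^{-1/4}$.

## 1 Introduction

When units interact, the question facing a policy maker is often one of coverage: how would outcomes change if a larger share of the population were treated? The overall, indirect and total effects of Hudgens and Halloran (2008) express this as a contrast between two randomized policies. If the population splits into many isolated groups, each group can be given one policy. On a connected network, some neighborhoods must look like draws from the first policy and others like draws from the second, although the neighborhoods share members.

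Kandiros, Pipis, Daskalakis and Harshaw (2024) gave a general solution. They join two units in a *conflict graph* $\mathcal H$ if some of their relevant potential outcomes cannot be observed together. Their design samples units that are pairwise free of conflict and attains variance $O(\lambda(\mathcal H)/n)$, where $\lambda$ denotes the largest adjacency eigenvalue. They ask whether this rate is optimal. For contrasts between two fixed exposures, Kandiros, Harshaw and Sävje (2026) proved that the minimax risk is a function of an exposure-level version of the conflict graph.

For randomized policies the conflict graph may be too cautious. One shared neighbor is enough to put two units in conflict, so $\mathcal H$ is the two-hop graph $G^2$. But a randomized policy prescribes only a distribution for that neighbor's treatment, and either value is acceptable. This raises two questions.

*Is a shared neighbor a real obstacle to comparing two randomized policies?*

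*If it is not, what limits the precision of the comparison?*

The answers depend on how many neighbors are shared. For an integer $L\ge1$, let $\mathcal H_L$ join two units if they are equal, are adjacent, or have more than $L$ common neighbors. We construct a design that avoids only these *hard* conflicts.

**Main Result (Informal).** *Suppose that both policies leave each neighbor untreated with conditional probability at least $\eta>0$, and that the outcomes have bounded second moments. For every network and every $L$, the Masking Design has an unbiased estimator with*
$$\operatorname{Var}(\hat\tau)=O\left(\frac{\lambda(\mathcal H_L)+L(2/\eta)^L\,\lambda(G)\sqrt d}{n}\right).$$
*Now fix $L\ge4$ and two distinct Bernoulli policies with probabilities below one. Let $d\ge2$, $D\ge d+1$ and $n\ge d^2$. Among networks with maximum degree at most $d$ and $\lambda(\mathcal H_L)\le D$, the largest minimax risk is of order*
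$$\frac1n\min\left\{D+d^{3/2},\ \frac{d^2}{\log d}\right\}.$$

The design sends shared neighbors to control and compensates on the others. Suppose that other sampled units force each of a unit's neighbors into control independently with probability 10%. Treating the remaining neighbors with probability $7/9$ then gives exactly a 70% policy. In general the forced controls are dependent. We therefore hide them among additional, independent controls, and call the union a *mask*. The mask is unpredictable enough that it can be completed to an exact draw from the policy.

Each sampled unit now disturbs many others, so exactness does not by itself give precision. An operator norm bound on the total disturbance produces the exponent $3/2$. The lower bound shows that no design can improve this exponent in general.

### 1.1 Application of Main Result

Here we consider the overall effect of two fixed, distinct Bernoulli policies with probabilities below one, and outcomes with bounded second moments.

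**General networks.** To our knowledge, the best earlier bound for an unbiased estimator on general networks is $O(\lambda(G^2)/n)$. The Masking Design attains this bound, and it also attains $O(d^2/(n\log d))$. For $n\ge d^2$, the second bound is the best possible in terms of $d$ and $n$.

**Networks with triadic closure.** People with many common friends tend to be friends. Fox et al. (2020) model this by requiring that non-adjacent vertices have boundedly many common neighbors. On every such network we obtain $O(d^{3/2}/n)$, so $d=o(n^{2/3})$ suffices for consistency.

An example is a population in which each person belongs to two groups, all groups have equal size, and two groups share at most one person. Interference within groups gives the line graph of a regular graph. On *each* such network, $\lambda(G^2)$ is of order $d^2$ and the minimax risk is of order $d^{3/2}/n$.

**Two-way arrays.** Let the units be buyer–seller pairs in a square array, as in marketplace experiments (Bajari et al., 2023). Allow each outcome to depend arbitrarily on the treatments in its row and column. The conflict graph is complete, so the Conflict Graph Design uses at most one unit. The Masking Design has mean squared error of order $n^{-1/4}$, which is optimal.

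On the complete network, the conflict graph is also complete, but the risk is bounded away from zero. Thus the unit-level conflict graph does not determine whether a policy effect can be estimated consistently.

### 1.2 Related Work

Effects of randomized policies were developed for isolated groups by Hudgens and Halloran (2008) and Tchetgen Tchetgen and VanderWeele (2012). Liu, Hudgens and Becker-Dreps (2016) extended them to general interference sets. Baird et al. (2018) optimize saturation designs across groups. Li and Wager (2022) estimate direct and indirect effects under a Bernoulli design, a graphon model and anonymous interference. We fix the network and allow arbitrary dependence on neighbors' treatments.

The closest work is Kandiros et al. (2024), whose appendix treats randomized policies under the name of contrastive marginal effects. We borrow their importance ordering, their use of operator norms and their recipe for conservative intervals. The minimax bounds of Kandiros, Harshaw and Sävje (2026) concern two fixed exposures per unit. Karwa and Airoldi (2026) give a general minimax framework that includes policy contrasts. They show that pairwise conflicts can *understate* the risk under count and threshold exposures. We find that unit-level conflicts can *overstate* it polynomially.

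Other designs built around neighborhoods include graph cluster randomization (Ugander and Yin, 2023), ego-cluster designs (Saint-Jacques et al., 2019; Liu, Hu and Zhang, 2026), and the independent-set designs studied by Karwa, Airoldi and Rubin (2026).

The idea of adding independent noise to a dependent field, in order to compare it with a product measure, comes from Liggett, Schonmann and Stacey (1997). We also use the Efron–Stein inequality (Efron and Stein, 1981) and biased Fourier expansions (O'Donnell, 2014). Two of our lower bounds keep only the linear part of a bounded function of Gaussian variables, a device familiar from semidefinite rounding (Nesterov, 1998).

## 2 Design-Based Inference Framework

### 2.1 Arbitrary Neighborhood Interference

The units $[n]$ are the vertices of a known simple graph $G$ with adjacency matrix $A$ and maximum degree $d\ge2$. Write $N(i)$ for the neighbors of $i$ and $\widetilde N(i)=N(i)\cup\{i\}$. The graph $G^2$ joins units at distance at most two and has a loop at every unit. Matrix norms are operator norms.

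Each unit has a fixed potential outcome function $y_i:\{0,1\}^n\to\mathbb R$. The experimenter draws one assignment $Z$, possibly together with auxiliary random variables, and then observes $Y_i=y_i(Z)$ for all $i$.

**Assumption 1 (Arbitrary Neighborhood Interference).** Each $y_i(z)$ depends only on the coordinates of $z$ in $\widetilde N(i)$.

### 2.2 Causal Estimands

For each unit $i$ and arm $k\in\{0,1\}$, let $\mathcal D_{i,k}$ be a distribution on $\{0,1\}^{\widetilde N(i)}$. The estimand and the outcome moments are
$$\tau=\frac1n\sum_i\big(\mathbb E_{\mathcal D_{i,1}}y_i-\mathbb E_{\mathcal D_{i,0}}y_i\big),\qquad M_s=\frac1n\sum_i\sum_{k}\mathbb E_{\mathcal D_{i,k}}|y_i|^s .$$

For $x\in N(i)$, let $p_{i,k}(x\mid z)$ be the probability under $\mathcal D_{i,k}$ that $x$ is treated, given $z_i$ and the treatments of the neighbors $x'<x$.

**Assumption 2 (Holdout).** There is $\eta\in(0,1]$ such that $p_{i,k}(x\mid z)\le1-\eta$ for all $i$, $k$, $x\in N(i)$ and all histories of positive probability.

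A unit's own treatment is unrestricted. The assumption therefore covers the direct, indirect, total and overall effects of Bernoulli policies with probabilities at most $1-\eta$. It also covers any two policies after each treatment is independently withheld with probability $\eta$. It excludes the global average treatment effect, and generally excludes policies that treat an exact positive number of neighbors.

### 2.3 Minimax Risk

The lower bounds concern the *overall effect*. Fix $0\le p_0<p_1<1$, put $\delta=p_1-p_0$, and let $\mathcal D_{i,k}$ treat all units independently with probability $p_k$. Assumption 2 holds with $\eta=1-p_1$. Define
$$\mathcal R(G)=\inf_{\text{design},\ \hat\tau}\ \sup_{y}\ \mathbb E(\hat\tau-\tau)^2,$$
where $y$ satisfies Assumption 1 and $|y_i|\le1$. Estimators may be biased and nonlinear.

Our upper bounds use only $M_2\le2$. Every minimax rate below therefore also holds over that larger class of outcomes.

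## 3 The Masking Design and Effect Estimator

Fix an integer $L\ge1$ and put $\varepsilon=\eta/2$. All proofs are in the appendix.

### 3.1 Hard Conflicts and Soft Overlaps

**Definition 1.** Units $i$ and $j$ are adjacent in the *hard conflict graph* $\mathcal H_L$ if $j\in\widetilde N(i)$ or $|N(i)\cap N(j)|>L$. Their *soft overlap* $T_{ij}$ is empty if they are adjacent in $\mathcal H_L$, and is $N(i)\cap N(j)$ otherwise.

Thus $|T_{ij}|\le L$. Write $\lambda_L=\lambda(\mathcal H_L)$.

Order the units by repeatedly removing a vertex of minimum degree from $\mathcal H_L$ and placing it in the last free position. Let $B(i)$ consist of $i$ and its earlier neighbors in $\mathcal H_L$. The minimum degree of an induced subgraph, counting loops once, is at most its largest eigenvalue. Hence
$$|B(i)|\le\lambda_L .$$
This is an importance ordering in the sense of Kandiros et al. (2024); the argument goes back to Wilf (1967).

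It is convenient to assume that
$$\text{every unit is at distance at least three from at least } n/2 \text{ units.}\tag{1}$$
If (1) fails, append $n$ isolated units with zero outcomes, run the procedure on the enlarged network, and double the estimate. This padding halves $\tau$ and $M_s$, and changes neither $d$ nor $\lambda_L$. The variance bounds below then hold with the original $n$ and $M_s$.

Let $r=\sqrt{(1-\varepsilon)/\varepsilon}$. Define a matrix $S$ with rows $j\in[n]$ and columns $(i,U)$, where $\emptyset\ne U\subseteq N(i)$, by
$$S_{j,(i,U)}=r^{|U|}\,\mathbf 1\{U\subseteq T_{ij}\}.$$
Let $\Pi$ be the orthogonal projection onto vectors with zero sum, and put $\Lambda=\|\Pi S\|$. Since $1+r^2=1/\varepsilon$,
$$(SS^\top)_{jj'}=\sum_i\big(\varepsilon^{-|T_{ij}\cap T_{ij'}|}-1\big).\tag{2}$$
So $\Lambda$ can be computed from an explicit $n\times n$ matrix. Finally, set
$$\Delta=2\lambda_L+\Lambda+8Ld\,\varepsilon^{-L},\qquad m=\lceil n/\Delta\rceil .$$
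Any larger value of $\Delta$ may be used instead. Note that $m-1\le n/\Delta\le m$.

### 3.2 Masking Design

**Algorithm 1 (Masking Design).**

1. Draw *seeds* $I_1,\dots,I_m$ uniformly from $[n]$ and arms $K_1,\dots,K_m$ uniformly from $\{0,1\}$, all independently.
2. *Retain* $t$ if $I_s\notin B(I_t)$ for every $s\ne t$.
3. For each retained $t$, write $i=I_t$ and $k=K_t$, and do the following with fresh randomness.
   - Put each element of $N(i)$ in a set $R_t$ independently with probability $\varepsilon$. Form the *mask* $F_t=R_t\cup\bigcup_{s\ne t}T_{i,I_s}$.
   - Draw $Z_i$ from its marginal under $\mathcal D_{i,k}$.
   - Visit $x\in N(i)$ in increasing order. If $x\in F_t$, set $Z_x=0$. Otherwise treat $x$ with probability
   $$\frac{p_{i,k}(x\mid Z)}{1-q_i\big(x,\ F_t\cap[x-1]\big)}.$$
4. Assign control to all remaining units.

The function $q_i$ used in step 3 is
$$q_i(x,Q)=\Pr\big(x\in F_t\ \big|\ F_t\cap[x-1]=Q,\ I_t=i,\ t\text{ retained}\big).$$
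It averages over the other seeds, so it is fixed before the experiment.

**Lemma 3.1.** *Under Assumption 2, $q_i(x,Q)\le5\eta/8$ for all $i,x,Q$, and Algorithm 1 is well defined. Given that $I_t=i$, $K_t=k$ and $t$ is retained, the restriction of $Z$ to $\widetilde N(i)$ has law exactly $\mathcal D_{i,k}$.*

### 3.3 Effect Estimator

A seed at unit $i$ is retained with probability
$$\pi_i=\big(1-|B(i)|/n\big)^{m-1}\ge1-\lambda_L/\Delta\ge\tfrac12 .$$
We use the inverse probability weighted estimator
$$\hat\tau=\frac1m\sum_{t=1}^mW_t,\qquad W_t=\mathbf 1\{t\text{ retained}\}\,\frac{2(2K_t-1)\,Y_{I_t}}{\pi_{I_t}} .$$

**Proposition 3.2.** *Under Assumptions 1 and 2, $\mathbb E\hat\tau=\tau$.*

The probabilities $q_i$ need not have a closed form, but they can be approximated efficiently.

**Proposition 3.3.** *Fix $\eta$, and suppose that the $p_{i,k}$ satisfy Assumption 2 and can be evaluated in polynomial time. There is a polynomial-time version of Algorithm 1 in which each realization of the seeds, arms and assignment has at most twice its original probability. The mean squared error of $\hat\tau$ therefore at most doubles, for all potential outcomes.*

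Exact unbiasedness is claimed only for Algorithm 1 itself.

## 4 Analysis of Point Estimation

### 4.1 Finite Sample Analysis

**Theorem 4.1.** *Under Assumptions 1 and 2, for every network and every $L\ge1$, the Masking Design satisfies*
$$\operatorname{Var}(\hat\tau)\le\frac{36\,\Delta}{n}\,M_2 .$$

Given the seeds, the terms $W_t$ are independent. The difficulty is that one seed alters the masks, and hence the conditional means, of many others. The independent sets $R_t$ smooth this dependence. After a Fourier expansion in $R_t$, the effect of a seed at $j$ on all masks is the $j$th row of $S$ applied to a vector of coefficients. Parseval's identity bounds that vector in terms of $M_2$, however irregular the outcome functions are.

The next lemma bounds $\Lambda$ by familiar quantities.

**Lemma 4.2.** *For every network,*
$$\Lambda\le\varepsilon^{-L/2}\min\{\lambda(G)\sqrt d,\ \lambda(G^2)\}.$$
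*If every two distinct units have at most $L$ common neighbors and $n\ge2(d^2+1)$, then also $\Lambda\le C_{\eta,L}\big(d+\|\Pi A\|\sqrt d\big)$.*

Since $\sqrt d\le\lambda(G)$ and $d\le\lambda(G^2)$, the first part gives
$$\Delta\le2\lambda_L+9L\varepsilon^{-L}\min\{\lambda(G)\sqrt d,\ \lambda(G^2)\}\le2\lambda_L+9L\varepsilon^{-L}d^{3/2}.\tag{3}$$

**Corollary 4.3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) On every network, a suitable $L$ gives $\operatorname{Var}(\hat\tau)\le C_\eta\min\{\lambda(G^2),\ d^2/\log d\}\,M_2/n$.*

*(b) If distinct non-adjacent units have at most $L$ common neighbors, then $\operatorname{Var}(\hat\tau)\le C_{\eta,L}\,\lambda(G)\sqrt d\,M_2/n$.*

*(c) If every two distinct units have at most $L$ common neighbors and $n\ge2(d^2+1)$, then $\operatorname{Var}(\hat\tau)\le C_{\eta,L}\big(d+\|\Pi A\|\sqrt d\big)M_2/n$.*

### 4.2 Lower Bounds

Recall that the units of the line graph of $\Gamma$ are the edges of $\Gamma$. Two units are adjacent when they share an endpoint.

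**Theorem 4.4.** *Consider the overall effect with $0\le p_0<p_1<1$.*

*(a) For every network,*
$$\mathcal R(G)\ge\frac{\delta^2}{e\,n}\Big(\frac1n\sum_i\sqrt{|\widetilde N(i)|}\Big)^2 .$$

*(b) If $G$ is the line graph of a simple $\kappa$-regular graph with $\kappa\ge2$, then $\mathcal R(G)\ge c\,d^{3/2}/n$, where $c>0$ depends only on $p_0,p_1$.*

*(c) Let $V_1,V_2,\dots$ be disjoint nonempty sets of units. Suppose that $|N(i)\cap N(j)|\ge2\delta^{-2}\log(8|V_a|)$ for every $a$ and all $i,j\in V_a$, including $i=j$. Then*
$$\mathcal R(G)\ge\frac1{4n^2}\sum_a|V_a|^2 .$$

Part (c) holds because a logarithmic number of shared neighbors cannot look typical under both policies.

Part (b) has a different cause. The treated units define a symmetric matrix $\mathbf Z$ on the vertices of $\Gamma$. Accurate estimation requires weight vectors $w_0,w_1$ with average near one and $\mathbf Zw_k\approx\kappa p_k\mathbf 1$. Since $w_0^\top\mathbf Zw_1=w_1^\top\mathbf Zw_0$, either the weights or the approximation errors must be large.

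### 4.3 Minimax Rates

In this subsection the estimand is the overall effect. Constants depend only on $p_0$, $p_1$ and, where it is fixed, $L$.

**Theorem 4.5.** *If $G$ is the line graph of a simple $\kappa$-regular graph with $\kappa\ge2$, then $\mathcal R(G)\asymp d^{3/2}/n$, whereas $\lambda(G^2)\asymp d^2$.*

**Theorem 4.6.** *Fix $L\ge4$. Let $d\ge2$, $D\ge d+1$ and $n\ge d^2$. Let $\mathcal G$ be the set of networks on $n$ units with maximum degree at most $d$ and $\lambda(\mathcal H_L)\le D$. Then*
$$\max_{G\in\mathcal G}\mathcal R(G)\asymp\frac1n\min\left\{D+d^{3/2},\ \frac{d^2}{\log d}\right\}.$$
*Without the constraint on $\lambda(\mathcal H_L)$, the maximum is of order $d^2/(n\log d)$.*

Let $G_{h,\ell}$ be an $h\times h$ array with $\ell$ units per cell, where $h\ge2$. Two distinct units are adjacent if they share a row or a column. The conflict graph is complete for every $\ell$, but the risk changes when $\ell$ reaches order $\log h$.

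**Corollary 4.7.** *There are constants $c,C>0$ such that:*

- *$\mathcal R(G_{h,1})\asymp n^{-1/4}$;*
- *$\mathcal R(G_{h,\ell})\to0$ as $h\to\infty$, if $\ell\le c\log h$;*
- *$\mathcal R(G_{h,\ell})\ge1/4$, if $\ell\ge C\log h$.*

## 5 Inferential Methods

The only unknown in Theorem 4.1 is $M_2$. It can be estimated from the same experiment by
$$\widehat M_2=\frac2m\sum_t\mathbf 1\{t\text{ retained}\}\,\frac{Y_{I_t}^2}{\pi_{I_t}},$$
doubled if the network was padded.

**Corollary 5.1.** *Consider a sequence of experiments satisfying Assumptions 1 and 2, with $M_2>0$ and $\Delta M_4/(nM_2^2)\to0$. For each $\alpha\in(0,1)$, the interval*
$$\hat\tau\pm6\sqrt{\Delta\widehat M_2/(\alpha n)}$$
*has asymptotic coverage at least $1-\alpha$.*

## 6 Conclusion

For policies that leave a fixed share of units untreated, small overlaps between neighborhoods need not be avoided. Using them gives a logarithmic gain in the worst case and a polynomial gain on line graphs of regular graphs. It also permits consistent estimation on some networks where all units conflict.

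The rates are sharp for the networks and classes stated, and we do not claim sharpness on every individual network. In particular, we do not know whether bounded overlaps alone imply the rate $d/n$ without the spectral term in Corollary 4.3(c). The constants grow exponentially in $L$ and deteriorate as $\eta\to0$, so the results give no improvement for the global average treatment effect. A central limit theorem for the design also remains open.

# Appendix

## A Masking Design: Preliminary Lemmas

Call $j$ *far* from $i$ if their distance in $G$ is at least three. In that case $j\notin B(i)$ and $T_{ij}=\emptyset$. By (1), at least $n/2$ units are far from each $i$.

### A.1 Exact Policy Exposures (Lemma 3.1 and Proposition 3.2)

*The bound on $q_i$.* Condition on $I_t=i$ and on $t$ being retained. The other seeds are then independent and uniform on $[n]\setminus B(i)$. Let $P=N(i)\cap[x-1]$ and $Q\subseteq P$. The event $\mathcal E=\{F_t\cap P=Q\}$ has positive probability, because all other seeds may be far from $i$.

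Fix $s\ne t$. Condition on values of the seeds other than $I_s$ and $I_t$ that are compatible with $\mathcal E$. Let $E$ be the union of their soft overlaps with $i$. If $I_s=j$, the probability of $\mathcal E$ is
$$\mathcal L(j)=\mathbf 1\{T_{ij}\cap P\subseteq Q\}\ \varepsilon^{|Q\setminus(E\cup T_{ij})|}\,(1-\varepsilon)^{|P\setminus Q|}.\tag{4}$$

All far units $j$ give the same value $\mathcal L_0>0$. At most $d$ units $j$ have $x\in T_{ij}$. Each of these has $|T_{ij}\cap P|\le L-1$, and so $\mathcal L(j)\le\varepsilon^{1-L}\mathcal L_0$. Bayes' rule, followed by averaging over the conditioned seeds, gives
$$\Pr(x\in T_{i,I_s}\mid\mathcal E)\le2d\,\varepsilon^{1-L}/n .$$
The event $x\in R_t$ is independent of $\mathcal E$. A union bound yields
$$q_i(x,Q)\le\varepsilon+(m-1)\frac{2d\,\varepsilon^{1-L}}n\le\varepsilon\Big(1+\frac{2d\,\varepsilon^{-L}}\Delta\Big)\le\frac{5\varepsilon}4=\frac{5\eta}8 .$$
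By Assumption 2, the treatment probabilities in step 3 lie in $[0,1]$.

*The assignments agree.* Two retained seeds cannot be equal or adjacent in $\mathcal H_L$, since one would block the other. Their extended neighborhoods therefore meet exactly in their soft overlap. This set lies in both masks, so both seeds assign control to it.

*The law is exact.* Condition also on $K_t=k$. The treatments chosen before $x$ are functions of $F_t\cap P$ and independent coins. Given $F_t\cap P$ and those treatments, $x$ is therefore outside the mask with probability $1-q_i(x,F_t\cap P)$. It is treated with probability exactly $p_{i,k}(x\mid Z)$. This value depends only on the earlier treatments, so the chain rule gives the law $\mathcal D_{i,k}$.

Finally, Assumption 1 gives
$$\mathbb E[W_t\mid I_t=i]=\mathbb E_{\mathcal D_{i,1}}y_i-\mathbb E_{\mathcal D_{i,0}}y_i .$$
Averaging over $i$ proves Proposition 3.2. ∎

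### A.2 Polynomial-Time Implementation (Proposition 3.3)

Only $q=q_i(x,Q)$ needs attention, and $q=\varepsilon$ if $m=1$. Otherwise,
$$q=\varepsilon+(1-\varepsilon)\Pr\Big(x\in\bigcup_{s\ne t}T_{i,I_s}\ \Big|\ \mathcal E\Big).$$
Let $\Omega=\{j\notin B(i):T_{ij}\cap P\subseteq Q\}$. By (4), the posterior law of the other seeds is supported on $\Omega^{m-1}$ and is proportional to $\varepsilon^{-|P\cap\bigcup_{s\ne t}T_{i,I_s}|}$.

Run the Gibbs sampler that resamples a uniformly chosen seed. Its update weights lie in $[1,\varepsilon^{-L}]$ and sum to at least $n/2$. Changing one other seed changes at most $2Ld$ of these weights. It therefore changes the update law by at most $4Ld\,\varepsilon^{-L}/n$ in total variation. Summed over the coordinates, this is at most $1/2$.

Two states differing in one coordinate can thus be coupled to have expected Hamming distance at most $1-1/(2(m-1))$ after one step. Coupling along paths (Bubley and Dyer, 1997) shows that the chain is within $\zeta$ of its stationary law after $O(m\log(m/\zeta))$ steps. Average independent runs and truncate to $[0,5\eta/8]$. This gives $\hat q$ with $\mathbb E|\hat q-q|\le\zeta$, in time polynomial in $n$ and $1/\zeta$.

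Use a fresh estimate for each coin in step 3, and write $p=p_{i,k}(x\mid Z)$. The treatment probability, which is at least $p$, changes by at most $8p\zeta$. The control probability is at least $3\eta/8$. So each of the two probabilities increases by a factor of at most $1+22\zeta/\eta$.

There are at most $n$ such coins, since a unit is an unmasked neighbor of at most one retained seed. Taking $\zeta=\eta/(44n)$ makes the total factor at most $e^{1/2}<2$. ∎

## B Analysis of Effect Estimator

### B.1 Finite Sample Variance (Theorem 4.1)

Put $v_i=\sum_k\mathbb E_{\mathcal D_{i,k}}y_i^2$, so that $\sum_iv_i=nM_2$. By Lemma 3.1,
$$\mathbb EW_t^2=\frac1n\sum_i\frac{2v_i}{\pi_i}\le4M_2.\tag{5}$$
If $m=1$, then $\Delta\ge n$ and the theorem follows. Assume $m\ge2$.

**Step 1: Conditioning on the seeds.** Given $I=(I_1,\dots,I_m)$, each $W_t$ depends only on $K_t$, $R_t$ and the coins of seed $t$. These are independent across $t$, so
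$$\mathbb E\operatorname{Var}(\hat\tau\mid I)\le4M_2/m .$$

Step 3 of the algorithm uses the other seeds only through the mask. For $F\subseteq N(i)$, let $f_i(F)$ be the mean of $y_i$ when that step is run with mask $F$ and arm 1, minus its mean with arm 0. Jensen's inequality and Lemma 3.1 give
$$\mathbb E[f_i(F_t)^2\mid I_t=i,\ t\text{ retained}]\le2v_i.\tag{6}$$

Let $R$ contain each element of $N(i)$ independently with probability $\varepsilon$. Define the symmetric functions
$$g_i(j_1,\dots,j_{m-1})=\frac{\mathbf 1\{j_s\notin B(i)\text{ for all }s\}}{\pi_i}\ \mathbb E_R\,f_i\Big(R\cup\bigcup_sT_{i,j_s}\Big),\qquad\bar g=\frac1n\sum_ig_i .$$
Then $\mathbb E[W_t\mid I]=g_{I_t}(I_{-t})$. With $X_t=g_{I_t}(I_{-t})-\bar g(I_{-t})$, we have
$$\mathbb E[\hat\tau\mid I]=\frac1m\sum_tX_t+\frac1m\sum_t\bar g(I_{-t}).\tag{7}$$

**Step 2: Reduction to the effect of one seed.** Let $J$ be a list of $m-2$ independent uniform units, and let $j$ be one more. Set
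$$a=\frac1n\sum_i\mathbb E_J\operatorname{Var}_j\,g_i(J,j),\qquad b=\mathbb E_J\operatorname{Var}_j\,\bar g(J,j).$$

Let $\mathbb E_t$ average over $I_t$. These operators are commuting orthogonal projections, and $X_t=(1-\mathbb E_t)\,g_{I_t}(I_{-t})$. In particular $\mathbb E_tX_t=0$, and $\mathbb EX_t^2\le4M_2$ by (5). For $s\ne t$,
$$\mathbb E[X_tX_s]=\mathbb E\big[(X_t-\mathbb E_sX_t)(X_s-\mathbb E_tX_s)\big]\le\mathbb E(X_t-\mathbb E_sX_t)^2\le a .$$
The equality uses $\mathbb E_tX_t=\mathbb E_sX_s=0$. The first inequality uses Cauchy–Schwarz and symmetry. The second holds because $1-\mathbb E_t$ is a contraction. The first average in (7) thus has variance at most $4M_2/m+a$.

The second average has variance at most $\operatorname{Var}\bar g(I_{-1})$. By the Efron–Stein inequality, this is at most $(m-1)b$. Altogether,
$$\operatorname{Var}(\hat\tau)\le12M_2/m+2a+2(m-1)b.\tag{8}$$

**Step 3: Fourier expansion.** Fix $J$ and define
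$$u_i(R)=\frac{\mathbf 1\{J\text{ avoids }B(i)\}}{\pi_i}\,f_i\Big(R\cup\bigcup_{j'\in J}T_{ij'}\Big).$$
The functions
$$\phi_U(R)=\prod_{x\in U}\frac{\mathbf 1\{x\in R\}-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad U\subseteq N(i),$$
form an orthonormal basis under the law of $R$. Write $u_i=\sum_Uc_i(U)\phi_U$.

For any $T\subseteq N(i)$ we have $\mathbb E_R\,\phi_U(R\cup T)=r^{|U|}\mathbf 1\{U\subseteq T\}$. Also, $T_{ij}=\emptyset$ when $j\in B(i)$. Therefore
$$g_i(J,j)=c_i(\emptyset)-\mathbf 1\{j\in B(i)\}\,c_i(\emptyset)+\sum_{U\ne\emptyset}S_{j,(i,U)}\,c_i(U).\tag{9}$$

Parseval's identity gives $\|c_i\|^2=\mathbb E_Ru_i^2$. To bound its mean, append an independent uniform unit to $J$. With probability at least $1/2$ this unit is far from $i$, and then it changes neither the indicator nor the mask. By (6),
$$\mathbb E_J\|c_i\|^2\le\frac2{\pi_i^2}\cdot\pi_i\cdot2v_i\le8v_i.\tag{10}$$

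**Step 4: Operator norms.** Let $S_i$ be the block of $S$ with columns $(i,U)$. As in (2), the entries of $S_iS_i^\top$ are $\varepsilon^{-|T_{ij}\cap T_{ij'}|}-1$. Each row has at most $Ld$ nonzero entries, so $\|S_i\|^2\le Ld\,\varepsilon^{-L}$. As functions of $j$, the last two terms of (9) have disjoint supports. Hence
$$\operatorname{Var}_j\,g_i(J,j)\le\frac{\max\{\lambda_L,\ Ld\,\varepsilon^{-L}\}}n\,\|c_i\|^2\le\frac\Delta{2n}\|c_i\|^2 .$$
By (10), $a\le4\Delta M_2/n$.

Next let $\mathbf B_{ji}=\mathbf 1\{j\in B(i)\}$. This nonnegative matrix is entrywise at most the adjacency matrix of $\mathcal H_L$, so $\|\mathbf B\|\le\lambda_L$. Let $c$ collect all the coefficients. Summing (9) over $i$ shows that the vector $n\bar g(J,\cdot)$ equals a constant vector plus $[-\mathbf B\ \ S]\,c$. Thus
$$\operatorname{Var}_j\,\bar g(J,j)=\frac1{n^3}\big\|\Pi\,[-\mathbf B\ \ S]\,c\big\|^2\le\frac{(\lambda_L+\Lambda)^2}{n^3}\|c\|^2 .$$
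By (10), $b\le8\Delta^2M_2/n^2$.

Insert both bounds in (8) and use $m-1\le n/\Delta\le m$. This gives
$$\operatorname{Var}(\hat\tau)\le(12+8+16)\,\Delta M_2/n .$$
If the network was padded, the doubled estimator has variance at most $4\cdot36\,\Delta(M_2/2)/(2n)$, which is the same bound. ∎

### B.2 Norm of the Overlap Matrix (Lemma 4.2)

Padding adds only zero rows to $S$, so for the first claim it suffices to bound $\|S\|$ on the original network. Let $c$ be a vector indexed by the columns of $S$. Since $\sum_{U\subseteq T_{ij}}r^{2|U|}\le\varepsilon^{-L}$, Cauchy–Schwarz gives
$$|(Sc)_j|\le\varepsilon^{-L/2}\sum_{i:\,T_{ij}\ne\emptyset}\|c_i\| .$$
Every such pair $i,j$ is adjacent in $G^2$. Hence $\|S\|\le\varepsilon^{-L/2}\lambda(G^2)$.

Alternatively, group the sets $U$ by their smallest element. Put
$$\gamma_{i,x}=\Big(\sum_{U:\,\min U=x}c_i(U)^2\Big)^{1/2},\qquad\theta_x=\sum_{i\in N(x)}\gamma_{i,x}.$$
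Then $\|\theta\|^2\le d\|c\|^2$. Cauchy–Schwarz within each group gives $|(Sc)_j|\le\varepsilon^{-L/2}(A\theta)_j$. Hence $\|S\|\le\varepsilon^{-L/2}\lambda(G)\sqrt d$.

For the second claim, a ball of radius two has at most $d^2+1$ units, so (1) holds without padding. We use the fact that a matrix with entries in $[0,1]$, at most $s$ nonzero entries per row and at most $s'$ per column has norm at most $\sqrt{ss'}$.

Consider the columns with $|U|\ge2$. Each has at most $L$ nonzero entries, because $j$ must be a common neighbor of two elements of $U$. Each row has at most $2^Ld^2$ nonzero entries in these columns. This block has norm at most $\varepsilon^{-L/2}d\sqrt{L2^L}$.

In a column $(i,\{x\})$, the entry in row $j$ is
$$rA_{jx}-r\,\mathbf 1\{j\in\widetilde N(i)\}A_{jx}.$$
The first term is $rA$ composed with the map $c\mapsto\big(\sum_{i\in N(x)}c_i(\{x\})\big)_x$, which has norm at most $\sqrt d$. After applying $\Pi$, it contributes at most $r\|\Pi A\|\sqrt d$. The second term has at most $(L+1)d$ nonzero entries per row and $L+1$ per column. It contributes at most $r(L+1)\sqrt d$. Adding the three bounds proves the claim. ∎

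### B.3 Rates and Intervals (Corollaries 4.3 and 5.1)

*Corollary 4.3.* For (a), take $L=1$ in (3) and use $\mathcal H_1\subseteq G^2$. This gives $\Delta\le C_\eta\lambda(G^2)$.

For the other bound, note that $\sum_{j\ne i}|N(i)\cap N(j)|\le d^2$. Hence $\lambda_L\le1+d+d^2/L$. Choose
$$L=\max\Big\{1,\Big\lfloor\frac{\log d}{4\log(1/\varepsilon)}\Big\rfloor\Big\}.$$
Then $L\asymp_\eta\log d$ and $\varepsilon^{-L}\le d^{1/4}/\varepsilon$. By (3),
$$\Delta\le C_\eta\big(d^2/\log d+d^{7/4}\log d\big)\le C'_\eta\,d^2/\log d .$$

In (b) and (c), $\mathcal H_L$ is $G$ with loops, so $\lambda_L=\lambda(G)+1$. Apply Theorem 4.1 with (3) for (b), and with the second part of Lemma 4.2 for (c). ∎

*Corollary 5.1.* The proofs of Proposition 3.2 and Theorem 4.1 are unchanged if the two arms are added instead of subtracted. Applying them to $y_i^2$ gives $\mathbb E\widehat M_2=M_2$ and $\operatorname{Var}(\widehat M_2)\le36\Delta M_4/n$. Thus $\widehat M_2/M_2\to1$ in probability. For each $\zeta\in(0,1)$, Chebyshev's inequality bounds the non-coverage probability by $\alpha/(1-\zeta)+o(1)$. Let $\zeta\to0$. ∎

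## C Analysis of the Minimax Risk

### C.1 A Lower Bound from Gaussian Priors

**Lemma C.1.** *Let $\xi$ be a standard Gaussian vector indexing outcomes $y^\xi$ that satisfy Assumption 1 and are bounded by one. Put $\mu=\mathbb E[\xi\,\tau(y^\xi)]$. Suppose that, for each assignment $z$, the observed outcomes depend only on the projection of $\xi$ onto a subspace $\mathcal W_z$. Then*
$$\mathcal R(G)\ge\min_z\operatorname{dist}(\mu,\mathcal W_z)^2 .$$

*Proof.* The maximum risk is at least the risk averaged over $\xi$. We may assume $|\hat\tau|\le2$. Condition on $Z=z$ and on the auxiliary randomness, which are independent of $\xi$. Let $\mu^\perp$ be the component of $\mu$ orthogonal to $\mathcal W_z$. Then $\langle\mu^\perp,\xi\rangle$ is centered and independent of $\hat\tau$, so
$$\mathbb E\big[(\tau-\hat\tau)\langle\mu^\perp,\xi\rangle\big]=\|\mu^\perp\|^2 .$$
Cauchy–Schwarz gives $\mathbb E(\tau-\hat\tau)^2\ge\|\mu^\perp\|^2$. ∎

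We compute $\mu$ by Gaussian integration by parts:
$$\mathbb E[\xi\sin\langle v,\xi\rangle]=e^{-\|v\|^2/2}\,v.\tag{11}$$

### C.2 Every Network (Theorem 4.4(a))

Index $\xi$ by $[n]\times\{0,1\}$, put $d_i=|\widetilde N(i)|$, and set
$$y_i(z)=\sin\Big(d_i^{-1/2}\sum_{x\in\widetilde N(i)}\xi_{x,z_x}\Big).$$
By (11),
$$\mu_{x,1}=-\mu_{x,0}=\frac{\delta}{\sqrt e\,n}\sum_{i\in\widetilde N(x)}d_i^{-1/2}.$$
Let $\mathcal W_z$ be spanned by the coordinates $(x,z_x)$. Then
$$\operatorname{dist}(\mu,\mathcal W_z)^2=\sum_x\mu_{x,1}^2\ge\frac1n\Big(\sum_x\mu_{x,1}\Big)^2=\frac{\delta^2}{e\,n}\Big(\frac1n\sum_i\sqrt{d_i}\Big)^2 .$$
Lemma C.1 completes the proof. ∎

### C.3 Line Graphs (Theorem 4.4(b))

Let $\Gamma$ be $\kappa$-regular on $\nu$ vertices. Then $n=\nu\kappa/2$, $d=2\kappa-2$ and $\nu>\kappa$. By part (a), we may assume that $\kappa$ exceeds a constant depending on $p_0,p_1$.

**The prior.** Given $z$, let $t_u(z)=1$ if the treated fraction of the edges at vertex $u$ exceeds $(p_0+p_1)/2$. Otherwise let $t_u(z)=0$. Let $\xi$ have coordinates $\alpha_k$, $\beta_{k,u}$ and $\gamma_{k,v,b}$, for $k,b\in\{0,1\}$ and vertices $u,v$. Define
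$$\psi_u(z)=\alpha_k+\beta_{k,u}+\kappa^{-1/2}\sum_{v\sim u}\gamma_{k,v,z_{uv}},\qquad\text{where }k=t_u(z).$$
For fixed $z$, this is a linear form in $\xi$ with variance 3.

Give the unit $uv$ the outcome $(\sin\psi_u+\sin\psi_v)/2$. These outcomes satisfy Assumption 1 and are bounded by one. Their average is $\nu^{-1}\sum_u\sin\psi_u$.

Write $\partial(\cdot)=\Pr_{p_1}(\cdot)-\Pr_{p_0}(\cdot)$, and define
$$s_k=\partial(t_u=k),\qquad\tilde p_k=\partial(t_u=k,\ z_{uv}=1)/s_k .$$
These depend only on $\kappa,p_0,p_1$. By the law of large numbers, $s_1=-s_0\to1$ and $\tilde p_k\to p_k$ as $\kappa\to\infty$. We may therefore assume
$$|s_k|\ge\tfrac12,\qquad|\tilde p_k|\le1,\qquad\tilde p_1-\tilde p_0\ge\delta/2,\qquad\delta\sqrt\kappa\ge8 .$$

Put $\omega_k=e^{-3/2}s_k/\nu$. By (11), the coordinates of $\mu$ at $\alpha_k$, $\beta_{k,u}$ and $\gamma_{k,v,1}$ are $\omega_k\nu$, $\omega_k$ and $\omega_k\sqrt\kappa\,\tilde p_k$, respectively.

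**The distance.** Fix $z$, and let $\mathbf Z$ be the $\nu\times\nu$ adjacency matrix of the treated edges of $\Gamma$. Let $\mathcal W_z$ be spanned by the coefficient vectors of the forms $\psi_u(z)$.

Take any element of $\mathcal W_z$. Write the multiplier of $\psi_u$ as $\omega_kw_k(u)$, where $k=t_u(z)$, and set $w_{1-k}(u)=0$. Using only the three kinds of coordinates listed above, the squared distance from this element to $\mu$ is at least $e^{-3}\varphi/(4\nu)$, where
$$\varphi=\frac1\nu\sum_{k=0}^1\Big[(\mathbf 1^\top w_k-\nu)^2+\|w_k-\mathbf 1\|^2+\frac1\kappa\|\mathbf Zw_k-\kappa\tilde p_k\mathbf 1\|^2\Big].$$

It remains to bound $\varphi$ from below. Its definition gives, for both $k$,
$$|\mathbf 1^\top w_k-\nu|\le\sqrt{\varphi\nu},\qquad\|w_k\|\le\sqrt\nu\,(1+\sqrt\varphi),\qquad\|\mathbf Zw_k-\kappa\tilde p_k\mathbf 1\|\le\sqrt{\kappa\varphi\nu}.$$
Since $\kappa\le\nu$,
$$\begin{aligned}\big|w_{1-k}^\top\mathbf Zw_k-\kappa\nu\tilde p_k\big|&\le\|w_{1-k}\|\,\|\mathbf Zw_k-\kappa\tilde p_k\mathbf 1\|+\kappa\,|\mathbf 1^\top w_{1-k}-\nu|\\&\le\nu\sqrt\kappa\,(2\sqrt\varphi+\varphi)\le\nu\sqrt\kappa\,(1+2\varphi).\end{aligned}$$

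The matrix $\mathbf Z$ is symmetric, so $w_{1-k}^\top\mathbf Zw_k$ is the same number for $k=0$ and $k=1$. Hence
$$\kappa\nu\delta/2\le2\nu\sqrt\kappa\,(1+2\varphi).$$
As $\delta\sqrt\kappa\ge8$, this gives $\varphi\ge\delta\sqrt\kappa/16$. Lemma C.1 and $\nu=2n/\kappa$ now yield $\mathcal R(G)\ge c\,\kappa^{3/2}/n$. ∎

### C.4 Large Overlaps (Theorem 4.4(c))

Call $i\in V_a$ *$k$-typical* under $z$ if, for every $j\in V_a$, the treated fraction of $N(i)\cap N(j)$ differs from $p_k$ by less than $\delta/2$. This event depends only on the treatments in $N(i)$.

By Hoeffding's inequality and a union bound, $i$ is $k$-typical with probability at least $3/4$ under policy $k$. No assignment makes $i\in V_a$ 1-typical and $j\in V_a$ 0-typical, even when $i=j$. In particular, $i$ is $k$-typical with probability at most $1/4$ under the other policy.

Draw independent uniform signs $\sigma_{a,k}$. For $i\in V_a$, set
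$$y_i(z)=\sum_k\sigma_{a,k}\,\mathbf 1\{i\text{ is }k\text{-typical under }z\},$$
and let all other outcomes be zero. Then $|y_i|\le1$. The effect $\tau$ is linear in the signs, and the coefficient of $\sigma_{a,k}$ has magnitude at least $|V_a|/(2n)$.

For every assignment and every $a$, at least one of $\sigma_{a,0},\sigma_{a,1}$ has no effect on the observations. The posterior variance of $\tau$ is therefore at least $\sum_a|V_a|^2/(4n^2)$. ∎

### C.5 Matching Rates (Theorems 4.5 and 4.6, Corollary 4.7)

*Theorem 4.5.* In a simple graph, at most four edges meet both of two disjoint edges. Corollary 4.3(b) with $L=4$ gives the upper bound, and Theorem 4.4(b) gives the lower bound.

Every edge incident to a neighbor of $u$ is within distance two of $uv$ in the line graph. There are at least $\kappa^2/2$ such edges. Thus $\kappa^2/2\le\lambda(G^2)\le d^2+1$. ∎

*Theorem 4.6.* The upper bound follows from Theorem 4.1, the last expression in (3), and the bound $d^2/\log d$ in Corollary 4.3(a). Both bounds remain valid when $d$ is only an upper bound on the degrees.

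For the lower bound, it suffices to find networks in $\mathcal G$ with risks of order at least $d^{3/2}/n$ and $\min\{D,d^2/\log d\}/n$.

First let $\kappa=\lfloor d/2\rfloor+1$. Take $\lfloor n/\kappa^2\rfloor$ disjoint copies of the line graph of $K_{\kappa,\kappa}$, and make the remaining units isolated. This network has $\lambda(\mathcal H_L)\le d+1\le D$. The copies contain at least half of the units. Giving zero outcomes to the isolated units rescales the effect by a factor of at least $1/2$. Theorem 4.4(b) then gives risk at least $c\,d^{3/2}/n$. This also settles the case of bounded $d$.

For large $d$, put
$$\ell=2+\lceil2\delta^{-2}\log(8d^2)\rceil,\qquad h=\Big\lfloor\min\Big\{\frac d{2\ell},\ \sqrt{D/\ell}\Big\}\Big\rfloor\ge2 .$$
The array $G_{h,\ell}$ has degree below $d$. Its size satisfies $h^2\ell\le\min\{D,d^2\}$ and $h^2\ell\asymp\min\{D,d^2/\log d\}$. Any two of its units share at least $\ell-2$ neighbors, in the cell where the row of one meets the column of the other.

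Take $\lfloor n/(h^2\ell)\rfloor$ disjoint copies and add isolated units. Hard conflicts stay within copies, so $\lambda(\mathcal H_L)\le h^2\ell\le D$. Theorem 4.4(c), with the copies as the sets $V_a$, gives risk at least $h^2\ell/(8n)$.

The last assertion follows by taking $D=d^2+1$, for which the constraint always holds. ∎

*Corollary 4.7.* The network $G_{h,1}$ is the line graph of $K_{h,h}$, so Theorem 4.5 gives risk of order $h^{3/2}/h^2=n^{-1/4}$.

In $G_{h,\ell}$, distinct non-adjacent units share exactly $2\ell$ neighbors, and $d\le2h\ell$. Take $L=2\ell$. Theorem 4.1 and (3) give risk $O(\ell^{3/2}\varepsilon^{-2\ell}h^{-1/2})$. This tends to zero if $\ell\le\log h/(8\log(1/\varepsilon))$.

If $\ell\ge C\log h$ with $C$ large enough, then $\ell-2\ge2\delta^{-2}\log(8h^2\ell)$. Theorem 4.4(c) with $V_1=[n]$ gives risk at least $1/4$. ∎
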